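# Cubed Leverages and the Bayesian Central Limit Theorem in Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear regression with a normal prior and with smooth non-normal errors having eight moments. For every design and every dimension we determine two quantities, up to constants that depend only on the error density. The error in the Fisher information formula for the mutual information is of the order of the sum of the squared leverages. The expected Kullback-Leibler distance from the posterior to the normal with the same mean and covariance is of the order of the sum of the cubed leverages, plus a term that vanishes for symmetric errors. Exact constants are given when the leverages are small. Thus the information expansion and the Bayesian central limit theorem, which are equivalent in fixed dimension, separate as the dimension grows. For a Gaussian design with Zellner's prior, the first holds if and only if $d=o(n^{1/2})$, and the second if and only if $d=o(n^{2/3})$.

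*AMS subject classifications.* Primary 62F15, 62E20; secondary 62B10, 62J05.

*Key words and phrases.* Bernstein-von Mises theorem, critical dimension, leverage, mutual information, logarithmic Sobolev inequality.

**1. Introduction.** For a smooth family of fixed dimension, Clarke and Barron (1990, Theorem 2.2) give conditions under which three statements are equivalent:

- The posterior approaches the normal with its own mean and covariance, in expected relative entropy.
- The expected log determinant of the posterior covariance has the limit predicted by the Fisher information.
- The mutual information between parameter and data has the expansion predicted by the Fisher information.

We ask whether this equivalence survives when the dimension grows, and how many parameters their normal approximation can accommodate. We answer both questions for the linear model

$$Y=X\Theta+Z,\qquad \Theta\sim N(0,K). \tag{1.1}$$

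Here $X$ is any fixed $n\times d$ matrix and $K$ is any positive definite matrix. The errors $Z_1,\dots,Z_n$ are independent of $\Theta$ and i.i.d. with a known density $f$, scaled to have Fisher information one. Expectations refer to the joint law of $\Theta$ and $Y$.

Let $w(\cdot\mid Y)$ be the posterior, and let $\phi_Y$ be the normal density with the same mean and covariance. The errors in the three statements are

$$
\begin{aligned}
\Delta&=E\,D\big(w(\cdot\mid Y)\,\|\,\phi_Y\big),\\
\Lambda&=\tfrac12E\log\det\big[(K^{-1}+X^TX)\,\mathrm{COV}(\Theta\mid Y)\big],\\
\Gamma&=\tfrac12\log\det(I+KX^TX)-I(\Theta;Y).
\end{aligned}\tag{1.2}
$$

The Clarke-Barron expansion itself reads $\frac12\log\det(KX^TX)$. In (1.2) the precision of the prior is retained, so that all three quantities vanish for normal errors.

Let $P=X(K^{-1}+X^TX)^{-1}X^T$ be the hat matrix, with leverages $h_i=P_{ii}$. Put $\kappa=E(-\log f)'''(Z_1)$, which is zero when $f$ is symmetric. Suppose that $f$ is not normal, has eight moments, and that $\log f$ has bounded derivatives of orders two through five. Theorem 2.1 states that

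$$\Gamma\asymp\Lambda\asymp\sum_i h_i^2,\qquad \Delta\asymp\sum_i h_i^3+\kappa^2\sum_{i,j}P_{ij}^3, \tag{1.3}$$

with constants that depend on $f$ alone. Theorem 2.2 gives the exact constants when $\max_i h_i\to0$. Theorem 2.3 shows that the resulting criterion for normality is also necessary in total variation, whatever normal approximation is used.

Since $\sum P_{ij}^3\le\sum h_i^2$, the implication that Clarke and Barron found surprising, from the information expansion to the normal shape, holds in every dimension. The converse fails. With balanced leverages and symmetric errors, $\Gamma$ has order $d_*^2/n$ and $\Delta$ has order $d_*^3/n^2$, where $d_*=\operatorname{tr}P$.

Posterior normality in growing dimension has been proved under successively weaker conditions. For linear models with smooth errors, Ghosal (1999) required essentially $d^4\log d=o(n)$. The condition $d^3=o(n)$ appears in Spokoiny (2022). Katsevich (2025) reached $d^2=o(n)$ for generalized linear models, and Katsevich (2023) showed that this is in general necessary for the Laplace approximation. The bounds of Katsevich and Rigollet (2024) for Gaussian variational inference concern the same range.

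Beyond that range, Katsevich and Katsevich (2026) approximate the posterior by polynomial images of a normal. Bontemps (2011) allows $d=o(n)$, but for normal errors. We know of no earlier criterion for normality of the whole posterior that is necessary and sufficient for every design. Our results concern model (1.1) only, so they do not contain those for generalized linear models.

The information expansion in growing dimension was studied for exponential families by Clarke and Ghosal (2010). Leverages entered regression asymptotics with Huber (1973). The exponent $2/3$ occurs, up to logarithms, in the work of Portnoy (1985) and Mammen (1989) on single contrasts of M-estimators.

The logarithmic Sobolev inequality was applied to the Laplace approximation by Kasprzak, Giordano and Broderick (2025) and by Katsevich (2025), on a region where the posterior is log-concave. We apply it to the approximating normal and then average over the data. A posterior draw then has the same joint law with the data as the true parameter, so the bound becomes a moment calculation with independent errors. No log-concavity is needed.

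Section 2 states the results. Section 3 proves the upper bounds, Section 4 treats small leverages, and Section 5 proves the lower bounds. Section 6 gives applications to random designs and to Gaussian process regression.

**2. Conditions and Main Results.** Write $f=e^{-v}$ and $\psi=v'$.

**Condition 1:** *The function $v$ is five times continuously differentiable, and its derivatives of orders two through five are bounded.*

**Condition 2:** *The density $f$ is not normal, and $EZ_1^8<\infty$.*

These conditions hold for the logistic density, for Student's density with more than eight degrees of freedom, and for nontrivial finite location mixtures of a normal. By shifting and rescaling (1.1) we assume that $EZ_1=0$ and $E\psi^2=E\psi'=1$, where functions under an expectation are evaluated at $Z_1$. Set

$$\nu^2=\operatorname{Var}\psi',\qquad \kappa=E\psi'',\qquad \tau^2=\operatorname{Var}\psi'',\qquad \lambda=E\psi'''.$$

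Both $\nu$ and $\tau$ are positive. Indeed, $\psi'$ is bounded, so a constant $\psi''$ must be zero, which makes $f$ normal. Integration by parts gives $E\psi=0$, $\kappa=E\psi\psi'$ and $\lambda=E\psi\psi''$. Hence

$$\kappa^2\le\nu^2,\qquad \lambda^2\le\tau^2. \tag{2.1}$$

The design enters through

$$h_*=\max_i h_i,\qquad S_2=\sum_i h_i^2,\qquad S_3=\sum_i h_i^3+\kappa^2\sum_{i,j}P_{ij}^3 .$$

We show in (3.1) that

$$0\le\sum_{i,j}P_{ij}^3\le S_2,\qquad \sum_{i,j}P_{ij}^4\le\sum_i h_i^3. \tag{2.2}$$

The letters $c$ and $C$ denote positive constants that depend only on $f$.

**Theorem 2.1:** *Assume Conditions 1 and 2. For all $n$, $d$, $X$ and $K$,*

$$cS_3\le\Delta\le CS_3,\qquad cS_2\le\Gamma\le\Lambda\le CS_2 .$$

**Theorem 2.2:** *Assume Conditions 1 and 2. As $h_*\to0$, uniformly in $n$, $d$, $X$ and $K$,*

$$\Delta=\frac{\kappa^2}{12}\sum_{i,j}P_{ij}^3+\frac{\tau^2}{12}\sum_i h_i^3-\frac{\lambda^2}{16}\sum_{i,j}P_{ij}^4+o(S_3), \tag{2.3}$$

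$$\Lambda=\frac{\nu^2}{4}S_2+o(S_2),\qquad \Gamma=\frac{\nu^2}{4}S_2-\frac{\kappa^2}{12}\sum_{i,j}P_{ij}^3+o(S_2). \tag{2.4}$$

Here $S_2$ and $S_3$ need not be bounded. By (2.1) and (2.2), the main term of $\Delta$ is at least $\frac{\kappa^2}{12}\sum P_{ij}^3+\frac{\tau^2}{48}\sum h_i^3$, and that of $\Gamma$ is at least $\nu^2S_2/6$.

Let $\operatorname{dist}(\mu)$ be the infimum of the total variation distance $\mathrm{TV}(\mu,g)$ over all normal densities $g$.

**Theorem 2.3:** *Assume Conditions 1 and 2. For any sequence of models (1.1) with the same $f$, the following are equivalent:*

*i) $E\operatorname{dist}(w(\cdot\mid Y))\to0$;*

*ii) $\Delta\to0$;*

*iii) $S_3\to0$.*

As an illustration, take the location problem with a fixed prior, where $d=1$ and $P_{ij}\sim1/n$. Theorem 2.2 gives $\Gamma\sim(\nu^2/4-\kappa^2/12)/n$. It also gives $\Delta\sim\kappa^2/(12n)$ if $\kappa\neq0$, and $\Delta\sim(\tau^2/12-\lambda^2/16)/n^2$ if $\kappa=0$. The weights $1/12$ and $1/48$ behind (2.3) are those attached to skewness and kurtosis in the entropic central limit theorem for sums; see Bobkov, Chistyakov and Götze (2013).

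**3. Upper bounds for every design.** We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L_p$ norm. The contraction of one index of a symmetric tensor $T$ with a vector $y$ is $T[y]$. Differential entropy is denoted by $H$.

We use three standard inequalities; see Bakry, Gentil and Ledoux (2014). If $\gamma=e^{-U}$ is a density with $\nabla^2U\succeq I/a$, then

$$\operatorname{Var}_\gamma G\le a\int|\nabla G|^2d\gamma,\qquad W_2^2(\mu,\gamma)\le2aD(\mu\|\gamma)\le a^2\int\Big|\nabla\log\frac\mu\gamma\Big|^2d\mu .$$

These are the Poincaré, Talagrand and logarithmic Sobolev inequalities.

First we standardize. Put $Q=(K^{-1}+X^TX)^{-1/2}$, $A=XQ$, $\Omega=QK^{-1}Q$ and $\vartheta=Q^{-1}\Theta$. Then

$$Y=A\vartheta+Z,\qquad \vartheta\sim N(0,\Omega^{-1}),\qquad A^TA+\Omega=I,\qquad P=AA^T.$$

Let $a_i$ be the rows of $A$, so that $|a_i|^2=h_i$. Since $0\preceq P\preceq I$, the Schur product theorem gives, for real $c_i$ and $k\ge1$,

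$$\Big|\sum_i c_ia_i^{\otimes k}\Big|^2=\sum_{i,j}c_ic_jP_{ij}^k\le\sum_i h_i^{k-1}c_i^2. \tag{3.1}$$

This proves (2.2). It will also bound all of our Taylor remainders.

Let $\xi=A^TY-\vartheta$, $R=Y-PY$ and $t_i=a_i\cdot\xi$. Then $Z_i=R_i+t_i$ and $\xi=A^TZ-\Omega\vartheta$. Stack $A$ on $\Omega^{1/2}$ to form $\bar A$, and $Z$ on $-\Omega^{1/2}\vartheta$ to form $\bar Z$. Then $\xi=\bar A^T\bar Z$, the columns of $\bar A$ are orthonormal, and $\bar Z$ has independent centered coordinates. With $\bar P=\bar A\bar A^T$,

$$t_i=\sum_j\bar P_{ij}\bar Z_j,\qquad \sum_j\bar P_{ij}^2=h_i .$$

Let $u=\xi-E(\xi\mid Y)$ and $u_i=a_i\cdot u$. Martingale differences $d_j$ satisfy $\|\sum d_j\|_p^2\le C_p\sum\|d_j\|_p^2$ for $p\ge2$. Therefore

$$\|t_i\|_8+\|u_i\|_8\le C\sqrt{h_i}. \tag{3.2}$$

Write $\pi\propto e^{-V}$ for the posterior density of $u$ and $\Sigma$ for its covariance, and put $\phi=N(0,\Sigma)$. Put $\epsilon_i=\psi'(Z_i)-1$ and $L=\sup\psi'\ge1$. Differentiation gives

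$$s:=\nabla V(u)=\sum_i\psi(Z_i)a_i+\Omega(\xi-A^TY),$$

$$\nabla^2V(u)=I+M_0\preceq LI,\qquad M_0=\sum_i\epsilon_ia_ia_i^T .$$

Integrating by parts under $\pi$, we find

$$E(s\mid Y)=0,\qquad E(us^T\mid Y)=I,\qquad \mathcal J:=E(ss^T\mid Y)=I+E(M_0\mid Y).$$

The relative score $\rho=s-\Sigma^{-1}u=-\nabla\log(\pi/\phi)$ has conditional covariance $\mathcal J-\Sigma^{-1}$. Thus

$$\Sigma^{-1}\preceq\mathcal J\preceq LI,\qquad E\mathcal J=I. \tag{3.3}$$

In these coordinates,

$$\Gamma=H(\xi\mid Y)-\frac d2\log2\pi e,\qquad \Lambda=\frac12E\log\det\Sigma=\Gamma+\Delta. \tag{3.4}$$

The next lemma is a case of the variance drop inequality, which goes back to Hoeffding; see Madiman and Barron (2007).

**Lemma 3.1:** *Let $Eg(Z_1)=0$. Let each $U_i$ be a sum of square integrable functions of at most two coordinates of $\bar Z$, none of which is $Z_i$. Then*

$$E\Big|\sum_i g(Z_i)U_ia_i\Big|^2\le3\,Eg^2\sum_i h_i\,EU_i^2 .$$

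**Proof:** Take the orthogonal Hoeffding expansion $U_i=\sum_BU_{i,B}$, where $|B|\le2$ and $i\notin B$. The term $g(Z_i)U_{i,B}$ lies in the component indexed by $B\cup\{i\}$. Each component receives at most three terms, and the Cauchy-Schwarz inequality finishes the proof. □

The main step is to show that $u$ is nearly a linear function of the score, with a coefficient computed from the residuals.

**Lemma 3.2:** *Let $M=\sum_i(\psi'(R_i)-1)a_ia_i^T$. Then $E|u-(I-M)s|^2\le CS_3$.*

**Proof:** Write $U\equiv U'$ if $U-U'$ is a function of $Y$ plus a vector with mean square at most $CS_3$. Since $M$ is a function of $Y$ and $\|M\|\le C$, multiplication by $M$ preserves this relation. By (3.1) and (3.2), $\sum_iO(|t_i|^3)a_i\equiv0$.

Let $t_i^\circ=t_i-h_iZ_i$, which does not involve $Z_i$, and let $\eta=\sum_i\epsilon_it_i^\circ a_i$. We claim that

$$\sum_i\epsilon_it_ia_i\equiv\eta,\qquad \sum_i\psi''(Z_i)t_i^2a_i\equiv0,\qquad M\eta\equiv0. \tag{3.5}$$

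The first relation holds because $\sum h_i\epsilon_iZ_ia_i$ has independent terms, with total variance at most $C\sum h_i^3$.

For the second, split $\psi''=\kappa+(\psi''-\kappa)$. In the centered part we may replace $t_i^2$ by $(t_i^\circ)^2$, because $E(t_i^2-(t_i^\circ)^2)^2\le Ch_i^3$. Lemma 3.1 then bounds that part by $C\sum h_i^3$. The other part is $\kappa T_0[\xi][\xi]$, where $T_0=\sum a_i^{\otimes3}$. For any matrix $B$, the quadratic form $\xi^TB\xi=\bar Z^T\bar AB\bar A^T\bar Z$ has variance at most $C|B|^2$. So this part has total variance at most $C\kappa^2|T_0|^2=C\kappa^2\sum P_{ij}^3$.

For the third relation, let

$$\eta_k=a_k\cdot\eta=\sum_i\sum_{j\ne i}P_{ki}\bar P_{ij}\epsilon_i\bar Z_j,\qquad \omega_k=\sum_iP_{ki}^2h_i .$$

Separate the terms with $j<i$ from those with $j>i$, and apply the martingale inequality twice to each group. This gives $\|\eta_k\|_4^2\le C\omega_k$. The same bound holds for the subsum $\eta_k^\circ$ over $i\ne k$ and $j\ne k$. The remaining terms are

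$$\eta_k-\eta_k^\circ=h_k\epsilon_kt_k^\circ+Z_k\sum_{i\ne k}P_{ki}^2\epsilon_i ,$$

and by (2.2) their mean squares sum to at most $C\sum h_i^3$. Now

$$M\eta=\sum_k\epsilon_k\eta_k^\circ a_k+\sum_k\epsilon_k(\eta_k-\eta_k^\circ)a_k+\sum_kO(|t_k|)\,\eta_ka_k .$$

Apply Lemma 3.1 to the first sum and (3.1) to the other two. We get $E|M\eta|^2\le C\sum h_k\omega_k+C\sum h_i^3$. Finally $\sum h_k\omega_k\le\sum h_i^3$, by (3.1) with $k=2$ and $c_i=h_i$. This proves (3.5).

To finish, expand $\psi(R_i)=\psi(Z_i-t_i)$ to second order about $Z_i$. The vector $\sum\psi(R_i)a_i$ is a function of $Y$, and $A^TA+\Omega=I$. So (3.5) gives $s\equiv\xi+\eta$. Expanding $\psi'(R_i)$ to first order gives $M\xi\equiv\eta$. Hence $Ms\equiv M\xi+M\eta\equiv\eta$, and $\xi\equiv(I-M)s$. Subtracting conditional means proves the lemma. □

**Proof of Theorem 2.1, upper bound part:** Given $Y$, the best linear predictor of $u$ from $s$ is $\mathcal J^{-1}s$, and its error covariance is $\Sigma-\mathcal J^{-1}$. Thus Lemma 3.2 gives $E\operatorname{tr}(\Sigma-\mathcal J^{-1})\le CS_3$. The logarithmic Sobolev inequality, in coordinates where $\phi$ is standard, yields

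$$2\Delta\le E\rho^T\Sigma\rho=E\operatorname{tr}\big[\mathcal J(\Sigma-\mathcal J^{-1})\big]\le CS_3. \tag{3.6}$$

By (3.3) we also have $E|\rho|^2\le CS_3$.

Next, $E|M_0|^2=\nu^2S_2$, and (3.1) gives $E|M-M_0|^2\le CS_2$. Therefore

$$2\Lambda\le E\operatorname{tr}(\Sigma-I)=E|u-s|^2\le2L\,E|M|^2+CS_3\le CS_2 .$$

The inequality $\Gamma\le\Lambda$ follows from (3.4). □

The bound $\Delta\le CS_3$ has a frequentist version. Suppose that $X$ has rank $d$, the prior is flat, and the true parameter is fixed. Then $\Omega=0$ and $\xi=A^TZ$, and the posterior law of $\xi$ is its conditional law given $R$. The proof above applies with conditioning on $R$ in place of $Y$.

**4. Asymptotics for small leverages.** We need to evaluate a relative entropy from an approximation to the score. The following lemma does this with no dependence on dimension. Its proof uses the usual semigroup method, and the role of a small Hessian is in the spirit of Chatterjee (2009).

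**Lemma 4.1:** *Let $\gamma$ be standard normal, and let $\mu=e^{-g}\gamma$ be a density with $\nabla g\in L_2(\mu)$. If $\nabla G$ is $\varepsilon$-Lipschitz, then*

$$\Big|\sqrt{2D(\mu\|\gamma)}-\sqrt{\operatorname{Var}_\gamma G}\,\Big|\le\|\nabla g-\nabla G\|_{L_2(\mu)}+2\varepsilon\|\nabla g\|_{L_2(\mu)} .$$

**Proof:** Let $U_t$ be the Ornstein-Uhlenbeck process with $U_0\sim\mu$, and let $O_t$ be its semigroup. De Bruijn's identity and its analogue for the variance are

$$2D(\mu\|\gamma)=\int_0^\infty\big\|E(\nabla g(U_0)\mid U_t)\big\|_2^2\;2e^{-2t}dt,$$

$$\operatorname{Var}_\gamma G=\int_0^\infty\|O_t\nabla G\|_{L_2(\gamma)}^2\;2e^{-2t}dt .$$

Given $U_t=y$, the density of $U_0$ is proportional to $e^{-g}$ times that of $N(e^{-t}y,(1-e^{-2t})I)$. By the Talagrand and logarithmic Sobolev inequalities, its $W_2$ distance from this normal is at most $E(|\nabla g(U_0)|^2\mid U_t=y)^{1/2}$. Hence

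$$\big\|E(\nabla G(U_0)\mid U_t)-O_t\nabla G(U_t)\big\|_2\le\varepsilon\|\nabla g\|_{L_2(\mu)} .$$

Also, $O_t\nabla G$ is $\varepsilon$-Lipschitz, and the law of $U_t$ is within $\|\nabla g\|_{L_2(\mu)}$ of $\gamma$ in $W_2$. So for each $t$, the two norms in the integrands differ by at most the asserted bound. Minkowski's inequality completes the proof. □

**Proof of Theorem 2.2:** Write $U\approx U'$ if $E|U-U'|^2=o(S_3)$. Note that $\sum h_i^4\le h_*S_3$.

*Step 1. Coupling with a normal.* Let $e_0=u-(I-M)s$. By (3.3), there is a constant $\ell\ge2$ such that

$$\Sigma\preceq\tfrac\ell2I+2E(e_0e_0^T\mid Y).$$

Let $\Pi$ be the spectral projection of $\Sigma$ onto the eigenvalues at most $\ell$. Call the other eigenvalues large, and let $r$ be their number. Take the trace of the display against $I-\Pi$. The first term contributes at most half of the left side, so Lemma 3.2 gives

$$E|u-\Pi u|^2=E\operatorname{tr}[(I-\Pi)\Sigma]\le CS_3. \tag{4.1}$$

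Put $\Sigma_0=\Pi\Sigma$ and $\phi_0=N(0,\Sigma_0)$, and let $\pi_0$ be the posterior law of $\Pi u$. Then $D(\pi_0\|\phi_0)\le D(\pi\|\phi)$. By Talagrand's inequality, (3.6) and (4.1), there is a vector $\tilde u$ with conditional law $\phi_0$ such that

$$E|u-\tilde u|^2\le CS_3. \tag{4.2}$$

*Step 2. Expansion of the score.* Define the following functions of $Y$:

$$\hat Z_i=Z_i-u_i,\qquad \kappa_i=\psi''(\hat Z_i),\qquad \lambda_i=\psi'''(\hat Z_i),\qquad \sigma_i=a_i^T\Sigma_0a_i\le\ell h_i,$$

$$T_3=\sum_i\kappa_ia_i^{\otimes3},\qquad T_4=\sum_i\lambda_ia_i^{\otimes4},\qquad \hat M=\sum_i\big(\psi'(\hat Z_i)-1+\tfrac12\lambda_i\sigma_i\big)a_ia_i^T .$$

The tensor $T=\sum\psi''(Z_i)a_i^{\otimes3}$ has independent terms, so

$$E|T|^2=\kappa^2\sum_{i,j}P_{ij}^3+\tau^2\sum_ih_i^3. \tag{4.3}$$

From (3.1), (3.2) and (4.3) we obtain

$$E|T_3|^2+E|T_4|^2\le CS_3,\qquad |T_3[y]|^2+|T_4[y]|^2\le Ch_*|y|^2. \tag{4.4}$$

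Let

$$p_i(x)=\tfrac12\kappa_i(x^2-\sigma_i)+\tfrac16\lambda_i(x^3-3\sigma_ix).$$

Put $\delta=h_*^{1/8}$. Let $\bar p_i$ agree with $p_i$ on $[-\delta,\delta]$ and be continuous and constant on either side. Define $F_0(x)=\sum p_i(a_i\cdot x)a_i$ and $F(x)=\sum\bar p_i(a_i\cdot x)a_i$. These are gradients, say $F_0=\nabla G_0$ and $F=\nabla G$.

The map $F$ is $C\delta$-Lipschitz, and $|p_i(x)-\bar p_i(x)|^2\le Cx^8/\delta^4$. Thus (3.1), (3.2), (4.1) and (4.2) give

$$F_0(u)\approx F(u)\approx F(\Pi u)\approx F(\tilde u)\approx F_0(\tilde u). \tag{4.5}$$

Expand $\psi(Z_i)$ to third order about $\hat Z_i$. The remainder is $O(u_i^4)$, so for some function $b(Y)$,

$$s\approx b(Y)+(I+\hat M)u+F_0(\tilde u). \tag{4.6}$$

Given $Y$, the coordinates of $F_0(\tilde u)$ are sums of Hermite polynomials of degrees two and three. They are therefore orthogonal to affine functions of $\tilde u$. By (4.4), the conditional covariance of $F_0(\tilde u)$ has operator norm at most $Ch_*$. It follows that

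$$\big|E(F_0(\tilde u)u^T\mid Y)\big|^2=\big|E(F_0(\tilde u)(u-\tilde u)^T\mid Y)\big|^2\le Ch_*E(|u-\tilde u|^2\mid Y).$$

Since $\Sigma^{-1}\preceq LI$, the conditional projection of $F_0(\tilde u)$ onto affine functions of $u$ is $\approx0$. The same projection of $s$ is $\Sigma^{-1}u$. Projecting (4.6) gives $\Sigma^{-1}u\approx b(Y)+(I+\hat M)u$. Since $\Sigma\succeq I/L$, we conclude that

$$\rho\approx F_0(\tilde u),\qquad N:=\Sigma^{-1}-I\approx\hat M. \tag{4.7}$$

*Step 3. The spectrum of $\Sigma$.* If $\chi$ is convex and $\chi(0)=0$, then

$$\operatorname{tr}\chi\Big(\sum_ic_ia_ia_i^T\Big)\le\sum_ih_i\chi(c_i).$$

To see this, apply Jensen's inequality to each eigenvalue $\sum c_i(a_i\cdot y)^2$, where $y$ is the unit eigenvector. Since $\hat M-M_0=\sum O(|u_i|+h_i)a_ia_i^T$, we get $E\operatorname{tr}(\hat M-M_0)^6\le C\sum h_i^4$.

The noncommutative Khintchine inequality (Buchholz, 2001) states that $E\operatorname{tr}(\sum\pm B_i)^6\le15\operatorname{tr}(\sum B_i^2)^3$ for symmetric matrices $B_i$ and independent random signs. After symmetrization it gives

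$$E\operatorname{tr}M_0^6\le C\operatorname{tr}\Big(\sum_ih_ia_ia_i^T\Big)^3\le C\sum_ih_i^4 .$$

Also $\operatorname{tr}(N-\hat M)^6\le C|N-\hat M|^2$, since both matrices are bounded. Each large eigenvalue of $\Sigma$ gives an eigenvalue of $N$ below $-1/2$. Hence (4.7) yields

$$E\operatorname{tr}N^6=o(S_3),\qquad Er=o(S_3). \tag{4.8}$$

We draw two consequences. First, for every $\beta>0$ there is a $C_\beta$ such that $\log(eLx)\le\beta x+C_\beta$ for $x>0$. So (4.1) and (4.8) imply that the large eigenvalues $x_j$ satisfy

$$E\sum_{j\le r}\log(eLx_j)=o(S_3). \tag{4.9}$$

Second, each eigenvalue of $B=\Sigma_0^{1/2}-I$ is at most $C$ times the corresponding eigenvalue of $N$ in absolute value. Use $x^2\le\beta^2+x^6/\beta^4$ and (4.4). Applying $B$ to one index of $T_k$, for $k=3$ or $4$, gives a tensor with squared norm at most $\beta^2|T_k|^2+C\beta^{-4}h_*\operatorname{tr}N^6$. Since $\beta$ is arbitrary,

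$$\text{applying }\Sigma_0^{1/2}\text{ to any set of indices of }T_k\text{ gives a tensor}\approx T_k. \tag{4.10}$$

*Step 4. Evaluation of $\Delta$.* Because $\nabla^2V\preceq LI$, the posterior density of $u-\Pi u$ given $\Pi u$ is at most $(L/2\pi)^{r/2}$. The chain rule for entropy then gives

$$0\le D(\pi\|\phi)-D(\pi_0\|\phi_0)\le\tfrac12\sum_{j\le r}\log(eLx_j).$$

By (4.9), $\Delta=E\,D(\pi_0\|\phi_0)+o(S_3)$.

The relative score of $\pi_0$ is $E(\Pi\rho\mid\Pi u,Y)$. By (4.5) and (4.7), it is $\approx\Pi F(\Pi u)$. Apply Lemma 4.1 on the range of $\Pi$, in coordinates where $\phi_0$ is standard, with $\varepsilon=C\delta$. Since $E|\rho|^2\le CS_3$, we obtain

$$2\Delta=E\operatorname{Var}_{\phi_0}G+o(S_3).$$

The Poincaré inequality and (4.5) give $E\operatorname{Var}_{\phi_0}(G-G_0)=o(S_3)$. Up to a constant, $G_0$ is a sum of Hermite polynomials of degrees three and four, so

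$$\operatorname{Var}_{\phi_0}G_0=\tfrac16\big|(\Sigma_0^{1/2})^{\otimes3}T_3\big|^2+\tfrac1{24}\big|(\Sigma_0^{1/2})^{\otimes4}T_4\big|^2. \tag{4.11}$$

By (4.10),

$$\Delta=\tfrac1{12}E|T_3|^2+\tfrac1{48}E|T_4|^2+o(S_3). \tag{4.12}$$

It remains to find these two means. By (3.1), $T_4\approx\sum\psi'''(Z_i)a_i^{\otimes4}\approx\lambda\sum a_i^{\otimes4}$. Hence $E|T_4|^2=\lambda^2\sum P_{ij}^4+o(S_3)$. Expanding $\psi''(Z_i)$ about $\hat Z_i$, and using (4.2) and (4.4), we have

$$T\approx T_3+T_4[u]\approx T_3+T_4[\tilde u]. \tag{4.13}$$

The last two terms are orthogonal, since $E(\tilde u\mid Y)=0$. So (4.10) gives $E|T|^2=E|T_3|^2+E|T_4|^2+o(S_3)$. Substituting this and (4.3) into (4.12) proves (2.3).

*Step 5. Evaluation of $\Lambda$ and $\Gamma$.* Recall that $S_3\le CS_2$ and $\sum h_i^3=o(S_2)$. Expand $\psi'(Z_i)$ about $\hat Z_i$ and use (4.7). This shows that $M_0$ differs from $N+T_3[\tilde u]$ by a matrix with mean square $o(S_2)$. By orthogonality and (4.10),

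$$\nu^2S_2=E|N|^2+E|T_3|^2+o(S_2). \tag{4.14}$$

By (3.3), (4.7) and (4.10),

$$-E\operatorname{tr}N=E|\rho|^2=\tfrac12E|T_3|^2+\tfrac16E|T_4|^2+o(S_3)=\tfrac12E|T_3|^2+o(S_2).$$

Now write $\log\det\Sigma=-\operatorname{tr}N+\frac12|N|^2+\mathcal E$. An eigenvalue $x$ of $N$ that does not come from a large eigenvalue of $\Sigma$ contributes at most $C|x|^3\le C(\beta x^2+\beta^{-3}x^6)$ to $|\mathcal E|$. The other eigenvalues are covered by (4.8) and (4.9). Hence $E|\mathcal E|=o(S_2)$, and

$$2\Lambda=\tfrac12E|T_3|^2+\tfrac12E|N|^2+o(S_2)=\tfrac12\nu^2S_2+o(S_2).$$

The formula for $\Gamma$ follows from (2.3) and (3.4). □

The proof also shows that the covariance cannot be replaced by the inverse information. Any normal with covariance $(K^{-1}+X^TX)^{-1}$, however centered, is at expected relative entropy at least $\Delta+cE|N|^2$ from the posterior. By (4.12) and (4.14), this is at least $cS_2$ when $h_*$ is small.

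**5. Lower bounds and $L_1$ normality of the posterior.** We remove large leverages by revealing one coordinate of the parameter at a time.

Let $y$ be a unit vector, and let $\pi^y$ be the posterior law of $y\cdot\xi$. Condition on $y\cdot\vartheta$. After a known shift, what remains is a standardized model of dimension $d-1$. Its rows are the projections of the $a_i$ onto $y^\perp$, and its prior precision is the compression of $\Omega$ to $y^\perp$. Mark its quantities with primes; they all vanish if $d=1$.

Conditional laws of a normal are normal, and moment matching minimizes the relative entropy. So the chain rule and Pinsker's inequality give

$$\Delta\ge\Delta'+2E\operatorname{dist}(\pi^y)^2. \tag{5.1}$$

For $\Gamma$ we use the stability theorem of Dolbeault, Esteban, Figalli, Frank and Loss (2025). It states that there is a universal $c_0>0$ such that, for the standard normal $\gamma$ on the line and every $z\in H^1(\gamma)$ with $\int z^2d\gamma=1$,

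$$2\int z'^2d\gamma-\int z^2\log z^2\,d\gamma\ge c_0\inf_{a,b}\int(z-ae^{bx})^2d\gamma .$$

Take $z^2=\mu/\gamma$, and let $J(\mu)$ be the Fisher information of $\mu$. The left side equals $H(\mu)-\frac12\log2\pi e+\frac12(J(\mu)-1)$. The infimum is one minus the square of the largest Hellinger affinity between $\mu$ and a translate of $\gamma$, so it is at least $\operatorname{dist}(\mu)^2$.

The score of $\pi^y$ is a conditional mean of $y\cdot s$. By (3.3), $J(\pi^y)\le L$ and $EJ(\pi^y)\le1$. The chain rule in (3.4) now gives

$$\Gamma\ge\Gamma'+c_0E\operatorname{dist}(\pi^y)^2. \tag{5.2}$$

The restriction costs little. Each $h_i$ decreases by $(a_i\cdot y)^2$, and these decrements sum to at most one. The sum $\sum P_{ij}^3=|T_0|^2$ decreases by at most $3|T_0[y]|^2\le3h_*$. Thus

$$0\le S_2-S_2'\le2h_*,\qquad 0\le S_3-S_3'\le Ch_*. \tag{5.3}$$

**Lemma 5.1:** *For each $\delta>0$ there is a $c_\delta>0$, depending only on $\delta$ and $f$, with the following property. If $h_i\ge\delta$ and $y=a_i/|a_i|$, then $E\operatorname{dist}(\pi^y)\ge c_\delta$.*

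**Proof:** Since $Z_i=R_i+\sqrt{h_i}\,y\cdot\xi$, we may work with the posterior density $p$ of $Z_i$. It satisfies $J(p)\le L/\delta$, and hence $\mathrm{TV}(p,p(\cdot+x))\le\frac12|x|\sqrt{L/\delta}$. Moreover,

$$p(z)\propto f(z)\,q(Y_i-z),$$

where $q$ is the density of $a_i\cdot\vartheta$ given the other observations.

Because $\tau>0$, there are $\beta,c_1>0$ such that $\Pr(|v'''(Z_i)-x|\le2\beta)\le1-c_1$ for every $x$. Let $\partial$ be the third forward difference with step $b$. Fix $b>0$ so small that

$$\sup|b^{-3}\partial v-v'''|\le\beta,\qquad 3b\sqrt{L/\delta}\le c_1/2 .$$

The variable $\partial\log p(Z_i)$ equals $-\partial v(Z_i)$ plus a function of $\vartheta$ and the other observations. That function is independent of $Z_i$. Therefore

$$\Pr\big(|\partial\log p(Z_i)|>\beta b^3\big)\ge c_1. \tag{5.4}$$

Let $g$ be any normal density chosen as a function of $Y$, and let $B=\{z:|\log(p(z)/g(z))|>\beta b^3/8\}$. On $B$ we have $|p-g|\ge(1-e^{-\beta b^3/8})p$. So $p(B)\le C_\delta\mathrm{TV}(p,g)$.

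Since $\partial\log g=0$, the event in (5.4) forces one of $Z_i$, $Z_i+b$, $Z_i+2b$, $Z_i+3b$ to lie in $B$. By the bound on shifts,

$$c_1\le4C_\delta\,E\,\mathrm{TV}(p,g)+c_1/2 .$$

Choosing $g$ nearly optimal proves the lemma. □

**Proof of Theorem 2.1, lower bound part:** By Theorem 2.2 and the remark that follows it, there is a $\delta>0$ such that $\Delta\ge cS_3$ and $\Gamma\ge cS_2$ whenever $h_*<\delta$.

If some $h_i\ge\delta$, restrict the model along $a_i$. By (5.1), (5.2) and Lemma 5.1, both $\Delta$ and $\Gamma$ fall by at least a positive constant. By (5.3), $S_3$ and $S_2$ fall by at most a constant. Induction on $d$ gives both lower bounds, with a smaller $c$. □

**Proof of Theorem 2.3:** Theorem 2.1 shows that *ii)* and *iii)* are equivalent, and Pinsker's inequality shows that they imply *i)*.

Suppose that *i)* holds. Since $\operatorname{dist}(\pi^y)\le\operatorname{dist}(\pi)$, Lemma 5.1 gives $h_*\to0$. Suppose further that $S_3\ge2a>0$ along a subsequence. By (5.3), we can reveal coordinates until $a\le S_3\le2a$. Conditioning two laws on the same coordinates at most doubles their total variation distance on average. So *i)* remains true in the restricted models, and we apply Section 4 to them.

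By (4.8), $\Pi=I$ with probability tending to one. On this event let $\tilde\pi\propto e^{-G}\phi$. For small $h_*$, the Hessian of $-\log\tilde\pi$ is at least $I/(2\ell)$. The logarithmic Sobolev inequality gives

$$D(\pi\|\tilde\pi)\le\ell\,E(|\rho-F(u)|^2\mid Y),\qquad D(\phi\|\tilde\pi)\le\ell\,E(|F(\tilde u)|^2\mid Y).$$

By (4.5) and (4.7), the first bound tends to zero in probability, and the second is bounded in probability. Consequently $\operatorname{dist}(\tilde\pi)\to0$ in probability. We also know that $\operatorname{Var}_\phi(G-G_0)\to0$ in probability.

Consider any sequence of data sets along which these last two limits hold and $D(\phi\|\tilde\pi)$ is bounded. Choose normal densities $g$ with $\mathrm{TV}(\tilde\pi,g)\to0$. Then $\log(\tilde\pi/g)\to0$ in $\tilde\pi$-probability. It also tends to zero in $\phi$-probability, because $D(\phi\|\tilde\pi)$ is bounded. Thus $G_0-q\to0$ in $\phi$-probability, for some polynomials $q$ of degree at most two.

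For Gaussian polynomials of degree at most four, the $L_4$ and $L_2$ norms are comparable uniformly in the dimension (Janson, 1997, Chapter 5). So the convergence holds in $L_2(\phi)$. The centered $G_0$ is orthogonal to $q$, and therefore $\operatorname{Var}_\phi G_0\to0$.

It follows that $\operatorname{Var}_\phi G_0\to0$ in probability. By (3.3) and (4.11), $|T_3|+|T_4|\to0$ in probability. Then (4.13) gives $|T|\to0$ in probability.

However, $E|T|^2\ge ca$ by (4.3). Also $E|T|^4\le Ca^2$, because $T$ is a sum of independent terms and $\psi''$ is bounded. This contradicts the Paley-Zygmund inequality, so *iii)* holds. □

**6. Applications.** We assume Conditions 1 and 2 throughout. Let $d_*=\operatorname{tr}P$ be the effective dimension. Hölder's inequality gives

$$S_3\ge d_*^3/n^2,\qquad S_2\ge d_*^2/n .$$

So no design and no normal prior gives an asymptotically normal posterior unless $d_*=o(n^{2/3})$. Likewise, none gives $\Gamma\to0$ unless $d_*=o(n^{1/2})$. A Gaussian design attains both limits.

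**Proposition 6.1:** *Let $1\le d\le n$, and let $X$ have independent standard normal entries. Given $X$, use Zellner's prior $K=g(X^TX)^{-1}$ with $g\ge1$. Then, averaging over $X$,*

$$E\Delta\asymp d^3/n^2,\qquad E\Gamma\asymp E\Lambda\asymp d^2/n .$$

*The expected total variation distance from the posterior to the class of normals tends to zero if and only if $d=o(n^{2/3})$.*

**Proof:** The matrix $P$ is $g/(1+g)$ times a uniformly distributed projection of rank $d$. The diagonal entries of such a projection have $k$th moment $\prod_{j<k}(d+2j)/(n+2j)$, which is of order $(d/n)^k$. Changing the sign of one row of $X$ shows that $EP_{ij}^3=0$ for $i\ne j$. Hence $ES_3\asymp d^3/n^2$ and $ES_2\asymp d^2/n$, and Theorem 2.1 applies. The last assertion follows from Pinsker's inequality, Theorem 2.3, and the sure bound $S_3\ge d^3/(8n^2)$. □

The errors in Proposition 6.1 may be skewed, since the random signs cancel the skewness term. Other designs do not cancel it. In the one-way layout with $d$ equal groups and the same prior,

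$$S_3\asymp d^3/n^2+\kappa^2d^2/n .$$

The critical dimension there is $n^{2/3}$ if $\kappa=0$, and $n^{1/2}$ otherwise.

Theorem 2.1 does not require $d<n$, so it also applies to nonparametric regression. Let $\Theta$ be the vector of values, at $n$ equally spaced points, of a centered stationary Gaussian process on the circle. Suppose the process has Fourier variances $(1+|k|)^{-1-2\alpha}$, where $\alpha>0$, and take $X=I$.

**Proposition 6.2:** *In this model, if $f$ is symmetric, then*

$$\Delta\asymp n^{(1-4\alpha)/(1+2\alpha)},\qquad \Gamma\asymp n^{(1-2\alpha)/(1+2\alpha)},$$

*with constants depending on $f$ and $\alpha$. The whole posterior is asymptotically normal, in expected relative entropy or total variation, if and only if $\alpha>1/4$. The information formula has vanishing error if and only if $\alpha>1/2$.*

**Proof:** The matrix $K$ is circulant, with eigenvalues of order $n(1+|k|)^{-1-2\alpha}$ for $|k|\le n/2$. So $P=K(I+K)^{-1}$ has constant diagonal $d_*/n$, and $d_*\asymp n^{1/(1+2\alpha)}$. Since $\kappa=0$, we have $S_3=d_*^3/n^2$ and $S_2=d_*^2/n$. Apply Theorems 2.1 and 2.3. □
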